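# Prediction Inference for LASSO U-learning: Counterexamples and a Short Proof of a Corrected Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Fei and Li (2024) asserts that an average of Lasso predictions over subsamples is asymptotically normal about the true regression value, with a variance that the infinitesimal jackknife estimates consistently. We show that the theorem is false as stated, so it has no proof at full strength. We then give a short proof of a corrected version, based on two finite-sample inequalities for a general base learner. For the Lasso, we obtain normality about the mean of the subsample prediction under one added condition, without sparsity or restricted eigenvalues. Both original conclusions are recovered for a fixed nondegenerate model, a bounded constraint radius and subsamples of size $\sqrt n\ll r\ll n$.

## 1. Introduction

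A prediction for an individual, such as a DNA methylation age, is hard to interpret without a standard error. Fei and Li [1] proposed *U-learning* for this purpose: fit the Lasso on many subsamples, average the predictions, and estimate the variance by the infinitesimal jackknife. Their main result, Theorem 3.2 of [1], is meant to justify the resulting confidence intervals.

Much is known about subsample ensembles. Central limit theorems appear in [2–5]. The bound we use for the higher-order terms of the ensemble is that of Wager and Athey [3], and our variance ratio condition is that of Peng, Coleman and Mentch [4]. The latter also observed that a nondegeneracy assumption of [2], later adopted in [1], fails whenever the base learner has bounded variance.

For variance estimation, the closest work is by Peng, Mentch and Stefanski [6], who prove consistency of the infinitesimal jackknife for generalized U-statistics. Its Monte Carlo error was studied in [7]. Juergens [8] treats the ordinary jackknife under a moment condition of order above two. Li [9] treats the infinitesimal jackknife for asymptotically linear learners under a fourth moment condition, and makes negligible bias an explicit assumption. These general results leave their hypotheses to be checked for the Lasso, whose shrinkage bias is a well-known obstacle to inference [10–12].

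This paper makes three contributions.

i) We show that the theorem of [1] is false, whether or not the nondegeneracy assumption is counted among its hypotheses. In one example the coverage of its intervals tends to zero.

ii) We prove normality and variance consistency for a general learner by one short computation. The statement is close to those in [4, 6, 8], and the contribution is the argument. We treat the standard error as the length of a vector, so the triangle inequality replaces the analysis of cross terms. Only second moments are used, and the ensemble is finite throughout.

iii) We verify the hypotheses for the Lasso from its first-order optimality condition. This replaces the stability lemma and the restricted eigenvalue condition of [1].

Section 2 describes the procedure and the original claim. Section 3 states the corrected results, Section 4 gives the counterexamples, and Section 5 concludes. The proofs are in the Appendix and use no result of [1].

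## 2. U-learning and the Original Claim

Let $Z_1,\dots,Z_n$ be i.i.d. For a set $S$ of $r$ indices, let $h(S)$ be a symmetric, square-integrable function of $(Z_i)_{i\in S}$. Draw $S_1,\dots,S_B$ uniformly from the sets of size $r$, independently of each other and of the data. Let $J_j\in\{0,1\}^n$ be the indicator vector of $S_j$, and let $\bar J$ be the average of these vectors. The ensemble prediction and variance estimator of [1] are

$$
\hat y=\frac1B\sum_{j=1}^B h(S_j),\qquad 
\hat\sigma^2=\frac{n(n-1)}{(n-r)^2}\|\hat C\|_2^2,\qquad 
\hat C=\frac1B\sum_{j=1}^B(J_j-\bar J)\{h(S_j)-\hat y\}.
$$

Write $h=h(\{1,\dots,r\})$ and define

$$
\theta=\mathrm Eh,\quad \zeta=\operatorname{Var}h,\quad g(Z_1)=\mathrm E(h\mid Z_1)-\theta,\quad \xi=\mathrm Eg(Z_1)^2,\quad v=r\sqrt\xi,\quad q=r/n .
$$

Thus $\xi$ and $v$ are the quantities $\xi_{1,r_n}$ and $v_n$ of [1]. We suppress dependence on $n$, and all limits are as $n\to\infty$.

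### 2.1. Prediction with the LASSO

Let $Z_i=(y_i,x_i)$, where $x_i\in\mathbb R^p$ has mean $\mu$ and covariance $\Sigma$, and

$$y_i=f_0(x_i)+\varepsilon_i,\qquad f_0(x)=\beta_0^0+x^\top\beta^0 .$$

For a test point $x_*$ in the support of $x_1$, take $h(S)=\hat\beta_0+x_*^\top\hat\beta$, where

$$(\hat\beta_0,\hat\beta)\in\operatorname*{argmin}_{\beta_0\in\mathbb R,\ \|\beta\|_1\le K}\ \sum_{i\in S}(y_i-\beta_0-x_i^\top\beta)^2 .$$

We use the closed ball, as the appendix of [1] does, and break ties by the smallest $\|\hat\beta\|_2$. The error law is fixed. The dimension, covariate law, coefficients, test point and radius $K$ may depend on $n$. The conditions of [1] are as follows.

**(C1)** The errors are independent of the covariates, with mean zero and variance $\sigma_\varepsilon^2<\infty$, and $\|x_i\|_\infty<M$ for a constant $M$. The design satisfies a restricted eigenvalue (RE) condition: for a given index set $T$ and some $\kappa>0$, $n^{-1}\sum_i(x_i^\top u)^2\ge\kappa\|u\|_2^2$ whenever $\|u_{T^c}\|_1\le3\|u_T\|_1$.

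**(C2)** $r\to\infty$ and $r\log(2p)/n\to0$.

**(C3)** $\|\beta^0\|_1<K_0<K$ for a constant $K_0$.

In (C2) we write $\log(2p)$ for $\log p$, which matters only when $p=1$. Theorem 3.2 of [1] claims that (C1)–(C3) and $n/B\to0$ imply

$$\sqrt n\,\{\hat y-f_0(x_*)\}/v\xrightarrow{d}N(0,1),\tag{1}$$

$$n\hat\sigma^2/v^2\xrightarrow{p}1.\tag{2}$$

The text preceding that theorem also proposes the assumption

$$\liminf\xi>0.\tag{N}$$

## 3. Theoretical Properties

### 3.1. General U-learning

Let $g_i=g(Z_i)$, and let $\tilde\xi=(n-1)^{-1}\sum_i(g_i-\bar g)^2$ be their sample variance. We first compare $\hat y-\theta$ and $\hat\sigma$ with the sum $q\sum_ig_i$ and its usual standard error.

**Lemma 3.1.** *For $r\le n/2$ and every $B$, we have $r\xi\le\zeta$ and*

$$\mathrm E\Big(\hat y-\theta-q\sum_{i=1}^n g_i\Big)^2\le(q^2+1/B)\,\zeta,\tag{3}$$

$$\mathrm E\,\Big|\hat\sigma-q\sqrt{n\tilde\xi}\,\Big|\le\big(3q+4\sqrt{r/B}\,\big)\sqrt\zeta .\tag{4}$$

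The limit theory therefore reduces to that of a sample mean and a sample variance.

**Proposition 3.2.** *Suppose that $\xi>0$ and that, for every $t>0$,*

$$\frac{\zeta}{n\xi}\to0,\qquad \frac1\xi\,\mathrm E\big[g_1^2\,I\{|g_1|>t\sqrt{n\xi}\}\big]\to0.\tag{5}$$

*i) If $n\zeta/(Bv^2)\to0$, then $\sqrt n(\hat y-\theta)/v\xrightarrow{d}N(0,1)$.*

*ii) If $n\zeta/(Br\xi)\to0$, then (2) holds.*

*Remark:* Since $r\xi\le\zeta\le\mathrm E\{h-f_0(x_*)\}^2$, assumption (N) forces the mean squared error of a subsample prediction to grow at least linearly in $r$. If that error is bounded, as intended in [1], no model satisfies (N).

### 3.2. Lasso U-learning

We replace (N) by the following condition.

**(C4)** $\limsup\|\beta^0\|_1/K<1$, and $x_*-\mu=\Sigma w+a$ for nonrandom vectors $w$ and $a$ with

$$K(1+\|w\|_1)=O(v),\qquad K\|a\|_\infty=o(\sqrt{n\xi}).$$

The first requirement follows from (C3) when $\|\beta^0\|_1$ does not vary with $n$. The displayed requirements follow from (N), with $w=0$, when $K=O(r)$ and $K=o(\sqrt n)$. Unlike (N), they allow $\xi$ to be of order $r^{-2}$, as it is for a sample mean.

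**Theorem 3.3.** *Assume (C1)–(C4), with the RE condition omitted, and let $n/B\to0$.*

*i) We have $\sqrt n(\hat y-\theta)/v\xrightarrow{d}N(0,1)$. Consequently, (1) holds if and only if $\sqrt n\{\theta-f_0(x_*)\}/v\to0$.*

*ii) Conclusion (2) holds if $n\zeta/(Br\xi)\to0$. In particular, it holds if $nr/B\to0$, or if $a=0$ and $n\log(2p)/B\to0$.*

Under ii), the interval $\hat y\pm z_{1-\alpha/2}\hat\sigma$ covers $\theta$ with probability tending to $1-\alpha$. The next two results require no assumption on $\xi$. The first allows $p$ to be much larger than $n$.

**Corollary 1.** *Assume (C1)–(C3), with RE omitted. Suppose that the errors are normal with $\sigma_\varepsilon>0$, $K$ is bounded, and $\limsup\|\beta^0\|_1/K<1$. Then $v\ge\sigma_\varepsilon$, and (C4) holds in each of the following cases:*

*(a) $r^2/n\to0$, with any test point in the support;*

*(b) $x_*-\mu=\Sigma w$ with $\|w\|_1$ bounded.*

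The second recovers the original claim with its original centering and ensemble size.

**Corollary 2.** *Assume (C1)–(C3), with RE omitted. Suppose that $p$, $x_*$ and the law of $Z_1$ are fixed, $\Sigma$ is nonsingular, $\sigma_\varepsilon>0$, and $K$ is bounded. If $n/r^2\to0$ and $n/B\to0$, then both (1) and (2) hold.*

## 4. Counterexamples

The first example satisfies every hypothesis listed in the theorem of [1], and its subsample predictions are consistent. The second satisfies (N) in addition to the listed hypotheses. In both, $B$ is any sequence with $n/B\to0$, and RE holds for every realization of the design.

**Example 1 (High dimensional linear truth with vanishing coverage).** Let $p=n^2$ and $r=\lfloor n^\gamma\rfloor$ for any $0<\gamma<1$. Let $e_1$ be the first coordinate vector, let $\mu=10e_1$, and let $x_i-\mu$ be uniform on $[-\sqrt3,\sqrt3]^p$. Take

$$\beta_0^0=0,\qquad\beta^0=e_1,\qquad x_*=\mu+e_1,\qquad K_0=3/2,\qquad K=2,$$

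and normal errors with $\sigma_\varepsilon$ a sufficiently large constant. Then (C1)–(C3) hold and $\mathrm E\{h-f_0(x_*)\}^2\to0$. Nevertheless,

$$\frac{\sqrt n\{\hat y-f_0(x_*)\}}{v}\xrightarrow{p}-\infty,\qquad \Pr\{|\hat y-f_0(x_*)|\le z_{1-\alpha/2}\hat\sigma\}\to0 .$$

The cause is bias. Step 1 of the proof in [1] applies the central limit theorem to the variables $g_i+\theta-f_0(x_*)$ as though they had mean zero.

**Example 2 (Failure of both conclusions under (N)).** Let $p=1$ and $f_0=0$, with standard normal errors. Put $x_i=1+\tau_i\exp(-1/V_i)$, where $\tau_i$ is a fair random sign and $V_i$ is an independent uniform variable on $(0,1)$. Let $x_*=1+e^{-1}$. For any $r$ satisfying (C2), there is a sequence $K$ such that (C1)–(C3) and (N) hold, while the left sides of (1) and (2) both tend to zero in probability.

This example uses the fact that (C3) places no upper bound on $K$. An unbounded radius is unavoidable under (N), because $r\xi\le\zeta=O(K^2)$ by (11) below.

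## 5. Conclusions

The main theorem of [1] is false as stated. It remains false under (N), and becomes vacuous if the subsample predictions must also have bounded mean squared error. Under (C4), the ensemble is asymptotically normal about its own mean, and the original centering is valid exactly when the bias is negligible.

We have not shown that (C4) is necessary, or that the factor $\log(2p)$ in the ensemble size is needed when $p$ grows. We make no claim about the neural network theorem of [1]. Intervals for $f_0(x_*)$ in settings such as Example 1 must account for bias, and a debiased base learner [10, 11] is a natural candidate for future work.

## Appendix

### Proofs of Lemma 3.1 and Proposition 3.2

We use the Hoeffding decomposition [13]. It provides mean-zero, pairwise uncorrelated functions $h_A$ of $(Z_i)_{i\in A}$, for $1\le|A|\le r$, such that $h_{\{i\}}=g_i$ and, for every set $S$ of size $r$,

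$$h(S)-\theta=\sum_A h_A\,I\{A\subseteq S\}.\tag{6}$$

**Proof of Lemma 3.1.** Let $S$ be a uniform subset of size $r$ with indicator vector $J$. Let $\mathrm E_*$ denote expectation given the data. For $|A|=k$, put $\pi_k=\Pr(A\subseteq S)\le q^k$. Taking second moments in (6) gives

$$\zeta=\sum_A\pi_{|A|}\,\mathrm Eh_A^2 .\tag{7}$$

The singletons contribute $r\xi$, so $r\xi\le\zeta$.

**Step 1. Averaging over all subsamples.** Given $A\subseteq S$, an index outside $A$ belongs to $S$ with probability $(r-k)/(n-k)$. Writing $\mathbf 1_A$ for the indicator vector of $A$ and $\mathbf 1$ for the vector of ones, we get

$$d_A:=\mathrm E_*\big[(J-q\mathbf 1)I\{A\subseteq S\}\big]=\pi_k\,\frac{n-r}{n-k}\Big(\mathbf 1_A-\frac kn\mathbf 1\Big),\qquad \|d_A\|_2^2\le k\pi_k^2 .$$

By (6),

$$
\begin{aligned}
U&:=\mathrm E_*\{h(S)-\theta\}=q\sum_ig_i+\sum_{|A|\ge2}\pi_{|A|}h_A,\\
C_*&:=\mathrm E_*\big[(J-q\mathbf 1)\{h(S)-\theta\}\big]=q\,\frac{n-r}{n-1}\,(g_i-\bar g)_{i\le n}+\sum_{|A|\ge2}d_Ah_A .
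\end{aligned}
$$

For $k\ge2$ and $q\le1/2$, we have $\pi_k\le q^2$ and $k\pi_k\le2q^2$. By orthogonality and (7), the two sums over $|A|\ge2$ have mean squared norms at most $q^2\zeta$ and $2q^2\zeta$, respectively.

**Step 2. The ensemble prediction.** Given the data, $\hat y-\theta$ is an average of $B$ i.i.d. terms with mean $U$. Hence $\hat y-\theta-U$ is orthogonal to all square-integrable functions of the data and has second moment at most $\zeta/B$. With Step 1, this proves (3).

**Step 3. The standard error.** We have

$$\hat C=\frac1B\sum_j(J_j-q\mathbf 1)\{h(S_j)-\theta\}-(\bar J-q\mathbf 1)(\hat y-\theta),\qquad \|J_j-q\mathbf 1\|_2^2=r(1-q)\le r .$$

The first term is a conditionally i.i.d. average with mean $C_*$, so its mean squared distance from $C_*$ is at most $r\zeta/B$. For the second term, $\mathrm E\|\bar J-q\mathbf 1\|_2^2\le r/B$ and $\mathrm E(\hat y-\theta)^2\le\zeta$. The Cauchy–Schwarz inequality and Step 1 give

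$$\mathrm E\,\Big\|\hat C-q\,\frac{n-r}{n-1}(g_i-\bar g)_{i\le n}\Big\|_2\le\big(\sqrt2\,q+2\sqrt{r/B}\,\big)\sqrt\zeta .$$

Multiply by $\sqrt{n(n-1)}/(n-r)\le2$. The two vectors on the left then have lengths $\hat\sigma$ and $q\sqrt{n\tilde\xi}$, so the triangle inequality gives (4). ∎

**Proof of Proposition 3.2.** Note that $q\le\zeta/(n\xi)\to0$. Put $X_i=g_i/\sqrt{n\xi}$. The second part of (5) is Lindeberg's condition, so $\sum_iX_i\xrightarrow{d}N(0,1)$.

For each $t>0$, the sum $\sum_iX_i^2I\{|X_i|\le t\}$ has mean $1-o(1)$ and variance at most $t^2$. The rest of $\sum_iX_i^2$ has mean $o(1)$. Hence $\sum_iX_i^2\xrightarrow{p}1$, and

$$\frac{\tilde\xi}{\xi}=\frac n{n-1}\Big\{\sum_iX_i^2-\frac1n\Big(\sum_iX_i\Big)^2\Big\}\xrightarrow{p}1 .$$

Now divide (3) by $s^2$ and (4) by $s$, where $s=v/\sqrt n=q\sqrt{n\xi}$. Both assertions follow from Slutsky's theorem, because

$$\frac{q^2\zeta}{s^2}=\frac\zeta{n\xi},\qquad \frac{\zeta}{Bs^2}=\frac{n\zeta}{Bv^2},\qquad \frac{r\zeta}{Bs^2}=\frac{n\zeta}{Br\xi}.\qquad∎$$

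### Proofs of Theorem 3.3 and Corollaries 1 and 2

From now on, bars denote averages over $i\le r$, $n$ is large, and $C$ denotes constants independent of $n$. Put

$$\hat\Sigma=\frac1r\sum_{i\le r}(x_i-\bar x)(x_i-\bar x)^\top,\qquad \eta=\frac1r\sum_{i\le r}(x_i-\bar x)\varepsilon_i,\qquad \delta=\sqrt{\frac{\log(2p)}r}.$$

Let $D$ be the largest absolute entry of $\bar x-\mu$ and $\hat\Sigma-\Sigma$.

We use Nemirovski's inequality [14, Corollary 3.5], a tool applied to $\ell_1$-constrained regression in [15]. It states that independent centered vectors $W_i\in\mathbb R^m$ satisfy

$$\mathrm E\Big\|\sum_iW_i\Big\|_\infty^2\le8\log(2m)\sum_i\mathrm E\|W_i\|_\infty^2 .$$

Let $W_i$ list the $(p+1)^2$ entries of $\varepsilon_i$, $x_i-\mu$, $(x_i-\mu)\varepsilon_i$ and $(x_i-\mu)(x_i-\mu)^\top-\Sigma$. Put $N=\|\bar W\|_\infty$. Since $\|W_i\|_\infty\le C(1+|\varepsilon_i|)$ and $\|\bar x-\mu\|_\infty\le2M$,

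$$|\bar\varepsilon|+\|\eta\|_\infty+D\le CN,\qquad \mathrm EN^2\le C\delta^2,\qquad \mathrm E(N\mid Z_1)\le C(\delta+|\varepsilon_1|/r).\tag{8}$$

For the last bound, separate $W_1$ and apply the inequality to the other terms.

**Proof of Theorem 3.3.**

**Step 1. The optimality condition.** Let $\Delta=\hat\beta-\beta^0$, so that $\|\Delta\|_1\le2K$. After the intercept is eliminated, $\hat\beta$ minimizes $\Delta^\top\hat\Sigma\Delta-2\eta^\top\Delta$ over the ball. Put $G=\eta-\hat\Sigma\Delta$ and $\lambda=\|G\|_\infty$. First-order optimality says that $\hat\beta$ maximizes $G^\top\beta$ over the ball, that is, $G^\top\hat\beta=K\lambda$. Therefore

$$(K-\|\beta^0\|_1)\lambda\le G^\top\Delta\le\eta^\top\Delta\le2K\|\eta\|_\infty .$$

This is the standard way to bound a Lagrange multiplier using a strictly feasible point. By (C4), (8) and the definition of $G$,

$$\lambda\le CN,\qquad \Sigma\Delta=\eta-G-(\hat\Sigma-\Sigma)\Delta.\tag{9}$$

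The identity in (9) is the one underlying the debiased Lasso [10, 11]. Substituting $x_*-\mu=\Sigma w+a$ gives

$$h-f_0(x_*)=\bar\varepsilon+(x_*-\bar x)^\top\Delta=\bar\varepsilon+w^\top(\eta-G)+a^\top\Delta-R,\tag{10}$$

where $R=\{(\hat\Sigma-\Sigma)w+\bar x-\mu\}^\top\Delta$ satisfies $|R|\le(1+\|w\|_1)D\|\Delta\|_1$. The two forms in (10), together with $K>K_0$ and (C4), yield

$$|h-f_0(x_*)|\le|\bar\varepsilon|+4MK,\qquad |h-f_0(x_*)|\le CvN+2K\|a\|_\infty .\tag{11}$$

The first bound in (11) does not use (C4).

**Step 2. The hypotheses of Proposition 3.2.** By (C2), $v^2\delta^2=\xi\,r\log(2p)=o(n\xi)$. Hence (8), (11) and (C4) give

$$\zeta\le Cv^2\delta^2+CK^2\|a\|_\infty^2=o(n\xi),\qquad |g_1|/\sqrt\xi\le o(\sqrt n)+C|\varepsilon_1|,$$

where the $o(\sqrt n)$ term is nonrandom. On the event $|g_1|>t\sqrt{n\xi}$, it follows for large $n$ that $|g_1|/\sqrt\xi\le2C|\varepsilon_1|$. The Lindeberg expression in (5) is thus at most

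$$4C^2\,\mathrm E\big[\varepsilon_1^2I\{2C|\varepsilon_1|>t\sqrt n\}\big]\to0 .$$

The first bound in (11) gives $\zeta=O(K^2)=O(v^2)$, so $n\zeta/(Bv^2)\to0$. This proves the limit in i). A nonrandom shift preserves that limit if and only if the shift tends to zero.

Finally, $\zeta=O(v^2)$ gives $\zeta/(r\xi)=O(r)$. When $a=0$, the bound $\zeta\le Cv^2\delta^2$ gives $\zeta/(r\xi)=O(\log(2p))$. This proves ii). ∎

Both corollaries use the following consequence of the Cauchy–Schwarz inequality and symmetry:

$$\sigma_\varepsilon v\ge r\,\mathrm E(g_1\varepsilon_1)=r\,\mathrm E(h\varepsilon_1)=r\,\mathrm E(h\bar\varepsilon).\tag{12}$$

**Proof of Corollary 1.** The term $(x_*-\bar x)^\top\Delta$ depends only on the covariates and the differences $\varepsilon_i-\bar\varepsilon$. For normal errors it is therefore independent of $\bar\varepsilon$. So $r\,\mathrm E(h\bar\varepsilon)=\sigma_\varepsilon^2$, and (12) gives $v\ge\sigma_\varepsilon$. In case (a), take $w=0$ and note that $n\xi\ge n\sigma_\varepsilon^2/r^2\to\infty$. In case (b), take $a=0$. ∎

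**Proof of Corollary 2.** Take $w=\Sigma^{-1}(x_*-\mu)$ and $a=0$. Displays (9) and (10) need only the first requirement of (C4), which holds because $\beta^0$ is fixed. We have $\mathrm EN^2\le C/r$, and (9) gives $\|\Delta\|_1\le C\min(1,N)$.

Moreover, $G=0$ unless $\|\hat\beta\|_1=K$. In that case $\|\Delta\|_1\ge K_0-\|\beta^0\|_1$, so $N$ exceeds a positive constant. Thus $\lambda\le CN\min(1,N)$, and (10) becomes

$$h-f_0(x_*)=\bar\varepsilon+w^\top\eta+\rho,\qquad|\rho|\le CN\min(1,N).$$

Taking expectations gives $|\theta-f_0(x_*)|\le C/r=o(n^{-1/2})$.

Next, $\mathrm E(\eta\bar\varepsilon)=0$ because $\sum_i(x_i-\bar x)=0$. Also,

$$r|\mathrm E(\rho\bar\varepsilon)|\le C\,(r\,\mathrm EN^2)^{1/2}\big(\mathrm E[r\bar\varepsilon^2\min(1,N^2)]\big)^{1/2}\to0 .$$

Indeed, $N\xrightarrow{p}0$, and $r\bar\varepsilon^2$ is uniformly integrable because it has mean $\sigma_\varepsilon^2$ and converges in law to $\sigma_\varepsilon^2\chi_1^2$. Now (12) gives $\liminf v\ge\sigma_\varepsilon$. So (C4) holds, and Theorem 3.3 yields (1) and (2). ∎

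### Proofs for Examples 1 and 2

**Proof for Example 1.** Take $M=12$ and $T=\{1\}$, the support of $\beta^0$. On the RE cone,

$$|x_i^\top u|\ge(10-4\sqrt3)|u_1|\ge3|u_1|,\qquad \|u\|_2\le4|u_1| .$$

So RE holds with $\kappa=1/2$. This is the only role of the shift $\mu$. The other conditions are immediate.

Here $\Sigma=I$, $w=e_1$, $a=0$, $\|\Delta\|_1\le3$ and $\delta\to0$. Corollary 1 gives $v>0$, and (8)–(10) give

$$\zeta\le\mathrm E\{h-f_0(x_*)\}^2=O(\delta^2),\qquad f_0(x_*)-\theta\ge\mathrm EG_1-6\,\mathrm ED .$$

The equality $G^\top\hat\beta=K\lambda$ forces $G_1=\lambda$ when $\hat\beta_1>0$. Otherwise $|\Delta_1|\ge1$. In both cases $G_1\ge\lambda-2\lambda|\Delta_1|$. By (9), $\lambda|\Delta_1|\le CN^2$, so $\mathrm EG_1\ge\mathrm E\lambda-O(\delta^2)$.

By (9) again, $\lambda\ge\eta_j-|\Delta_j|-3D$ for every $j$. Split the coordinates into $n$ blocks of size $n$. Apply this bound at the largest $\eta_j$ in each block and average over the blocks. Since the coordinates of $\eta$ are exchangeable,

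$$\mathrm E\lambda\ge\mathrm E\max_{j\le n}\eta_j-3/n-3\,\mathrm ED .$$

Sudakov's inequality [16, Chapter 13] states that $n$ centered jointly normal variables at pairwise $L^2$ distance at least $t$ have expected maximum at least $ct\sqrt{\log n}$, for an absolute $c>0$. Given the covariates, $\eta\sim N(0,\sigma_\varepsilon^2\hat\Sigma/r)$. On the event $D\le1/4$, whose probability tends to one, we may take $t=\sigma_\varepsilon/\sqrt r$. Off that event the conditional expected maximum is nonnegative. Hence $\mathrm E\max_{j\le n}\eta_j\ge c_1\sigma_\varepsilon\delta$ for large $n$, with $c_1>0$ absolute.

The variable $D$ does not involve the errors, so $\mathrm ED\le C_1\delta$ with $C_1$ independent of $\sigma_\varepsilon$. Fix $\sigma_\varepsilon\ge(9C_1+2)/c_1$. Then, for large $n$,

$$f_0(x_*)-\theta\ge(c_1\sigma_\varepsilon-9C_1)\delta-o(\delta)\ge\delta .$$

On the other hand, $v/\sqrt n\le\sqrt{q\zeta}=o(\delta)$. Since $\mathrm E\tilde\xi=\xi$ and $r/B\to0$, Lemma 3.1 shows that $\hat y-\theta$ and $\hat\sigma$ are both $o_p(\delta)$. The two assertions follow. ∎

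**Proof for Example 2.** Take $M=2$, $K_0=1$ and $T=\{1\}$. Since $x_i>1/2$, RE holds with $\kappa=1/4$. We first show that, for fixed $r\ge2$, $v\to\infty$ as $K\to\infty$.

Put $u_i=x_i-1$ and $Q=\sum_{i\le r}(u_i-\bar u)^2$, and let $b=\sum_{i\le r}(u_i-\bar u)\varepsilon_i/Q$ be the least squares slope. Then $\hat\beta$ is $b$ truncated to $[-K,K]$, and $h=\bar\varepsilon+(e^{-1}-\bar u)\hat\beta$. By normality, $\mathrm E(\varepsilon_i\mid b,u_1,\dots,u_r)=(u_i-\bar u)b$. Each $\tau_i\varepsilon_i$ is a function of $Z_i$ with mean zero and variance one, and is uncorrelated with $\bar\varepsilon$. Arguing as in (12),

$$v\ge\mathrm E\Big(h\sum_{i\le r}\tau_i\varepsilon_i\Big)=\mathrm E\big\{(e^{-1}-\bar u)\,H\,b\hat\beta\big\},\qquad H=\sum_{i\le r}\tau_i(u_i-\bar u)=\sum_{i\le r}(1-\tau_i\bar\tau)|u_i| .$$

The factors $e^{-1}-\bar u$, $H$ and $b\hat\beta$ are nonnegative. As $K\to\infty$, $b\hat\beta$ increases to $b^2$, whose conditional mean given the covariates is $1/Q$. By monotone convergence, the lower bound tends to $\mathrm E\{(e^{-1}-\bar u)H/Q\}$.

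For $0<t<e^{-1}$, consider the event that $u_1\in(0,t)$ and $u_2,\dots,u_r\in(-t,0)$. It has probability $\{2\log(1/t)\}^{-r}$. On this event, $H\ge(2/r)\sum_i|u_i|$ and $Q\le t\sum_i|u_i|$. Therefore

$$\mathrm E\{(e^{-1}-\bar u)H/Q\}\ge\frac{2(e^{-1}-t)}{rt\,\{2\log(1/t)\}^{r}} .$$

Letting $t\downarrow0$ shows that the expectation is infinite. Thus $v\to\infty$ as $K\to\infty$.

Finally, on every subsample $|h|\le|\bar\varepsilon|+|b|$, and this bound does not involve $K$. For each $n$, therefore, $|\hat y|+\hat\sigma$ is bounded by an almost surely finite variable $F_n$ that does not depend on $K$. Choose $m_n>0$ with $\Pr(F_n>m_n)\le1/n$. Then choose $K>1$ so large that $v\ge\max(r,nm_n)$. This gives $\xi\ge1$, so (N) holds. It also gives $\sqrt n(|\hat y|+\hat\sigma)/v\le n^{-1/2}$ with probability at least $1-1/n$. ∎
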